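\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generating An Exactly Uniform Distribution\\ Using A Coin With Drifting Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider independent flips of a coin whose unknown bias changes with time. The sequence of biases is known only to lie in a compact, convex, shift-invariant set $K\subset(0,1)^{\N}$. We prove that an exactly uniform distribution on $n\ge2$ elements can be generated if and only if the square-summable differences of members of $K$ span a finite-dimensional space. Whenever this holds, exactly fair bits can be produced at the full Shannon entropy rate, almost surely. The number of flips can have an exponential tail if and only if $K$ itself is finite-dimensional. For example, exact generation is possible under an arbitrary drift with spectrum in the middle-thirds Cantor set, and impossible under an arbitrary drift with spectrum in an interval, however short.
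\end{abstract}

\section{Background}\label{sec-1}

Von Neumann \cite{vN} showed how to obtain a fair bit from a coin of unknown bias. Later methods use fewer flips \cite{HS,SW}, reach the entropy bound \cite{Elias,Peres}, or accept a time-homogeneous Markov source \cite{Blum,SerW}. Uniform distributions on larger sets are produced by the method of Dijkstra \cite{Dij} and by the Bernard--Letac construction, recently analysed in \cite{Gravel}. Lei \cite{Lei} removed the preprocessing from Dijkstra's method by returning the rank sum of the heads modulo a prime.

These methods are meant for physical sources, but they rely on the law of the source staying fixed. Lei's proof, for instance, needs a cyclic shift of the flips to preserve their probability. A physical bias drifts, through warm-up or periodic interference, and this symmetry is then lost. A drift of known integer period can be removed by subsampling. For more general drift, the results we know of give approximately uniform output \cite{AC,ZB}. Exactness has been studied in a different setting, where a bounded number of finitely many known sources are corrupted \cite{KW}.

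In this article we determine when a drifting bias can be removed exactly. Let $\N=\{0,1,\dots\}$. For $p\in(0,1)^{\N}$, let $\Prob_p$ be the law of independent flips $X_i\in\{0,1\}$ with $\Prob_p(X_i=1)=p_i$. Let $(Tp)_i=p_{i+1}$. A \emph{drift model} is a nonempty set $K\subset(0,1)^{\N}$ that is convex, is compact in the product topology, and satisfies $TK\subset K$. The last condition says that the model remains valid if we start reading later. We know $K$, but not $p\in K$. Put
\[
D=K-K,\qquad V=\operatorname{span}D,\qquad V_2=V\cap\ell^2 .
\]
We call the elements of $V_2$ \emph{transients}.

A \emph{rule} reads the flips in order, has no other randomness, and may halt and return a value. Its number of flips is $\tau$. For $n\ge2$, an \emph{exact $n$-die} is a rule that, under every $p\in K$, halts almost surely and returns a uniform element of $\{0,\dots,n-1\}$. We prove that every drift model falls into one of three cases, which do not depend on $n$.
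\begin{enumerate}
\item[(I)] If $\dim V<\infty$, an explicit exact $n$-die uses $O(\log n)$ flips on average, with an exponential tail (Theorem \ref{thm-fast}).
\item[(II)] If $\dim V=\infty$ and $\dim V_2<\infty$, exact $n$-dice exist (Theorem \ref{thm-target}), but none has an exponential tail (Theorem \ref{thm-no}).
\item[(III)] If $\dim V_2=\infty$, no exact $n$-die exists (Theorem \ref{thm-no}).
\end{enumerate}
In cases (I) and (II), asymptotically all the entropy of the flips can be turned into exactly fair bits (Theorem \ref{thm-rate}). So a drift model yields either its full entropy or not a single fair bit.

Several ingredients are borrowed. Repeatedly approximating a target and simulating the remainder is the idea of Keane and O'Brien \cite{KO}, and martingales were used for such simulations in \cite{LKPR}. Nacu and Peres \cite{NP} linked exponential tails to analyticity for a constant bias. Lemma \ref{lem-filter} is a form of the duality for linear estimation over convex sets \cite{Donoho}. The random colouring in Section \ref{sec-5} is the usual existence argument for extractors from small families of sources; see \cite{TV}.

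Section \ref{sec-2} treats case (I) as a starting point, and Section \ref{sec-3} explains the general criterion informally. Sections \ref{sec-4} and \ref{sec-5} construct and verify the general algorithms. Section \ref{sec-6} proves the impossibility results. Appendix \ref{app} applies the criterion to drift with a prescribed spectrum.

\section{A Betting Version of Von Neumann's Method}\label{sec-2}

Fix a drift model $K$. By compactness and $TK\subset K$, there is $\delta>0$ with $K\subset[\delta,1-\delta]^{\N}$. The set $D$ is compact, convex and symmetric, so every element of $V$ is a multiple of an element of $D$. Each of $D$, $V$ and $V_2$ is mapped into itself by $T$. Constants may depend on $K$, and $\log$ is to base 2. We write $\ip{h}{v}=\sum_i h_iv_i$, and say that $h$ \emph{annihilates} a set if $\ip{h}{v}=0$ for all $v$ in it.

We often restart a rule after a stopping time $\tau$. Given the past, the unread flips then have law $\Prob_{T^\tau p}$, and $T^\tau p\in K$. Successive runs of exact dice therefore have independent outputs.

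\begin{lemma}\label{lem-rec}
A linear space $U$ of sequences with $TU\subset U$ is finite-dimensional if and only if some nonzero finitely supported $h$ annihilates it.
\end{lemma}
\begin{proof}
If $\dim U=r$, the first $r+1$ coordinates are linearly dependent on $U$. Conversely, let $h_k$ be the last nonzero entry of $h$. The equations $\ip{h}{T^jv}=0$, $j\ge0$, determine $v\in U$ from its first $k$ coordinates.
\end{proof}

Given a nonzero $h=(h_0,\dots,h_r)$, define a statistic of $r+1$ consecutive flips and its mean by
\begin{equation}\label{def-Y}
Y=\frac{\sum_i h_iX_i+\sum_i\max(-h_i,0)}{\sum_i|h_i|},\qquad q(p)=\E_pY.
\end{equation}
Then $0\le Y\le1$. Each of the values 0 and 1 has probability at least $\beta=\delta^{r+1}$, so $\beta\le q(p)\le1-\beta$.

Suppose that $\dim V<\infty$, and choose $h$ annihilating $V$. Then $q(p)$ is a constant $q$ on $K$, so we can place fair bets on $Y$ without knowing $p$.

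\begin{algorithm}[ht]
\caption{$\A_1$: Generating A Fair Bit When $\dim V<\infty$}
{\bf Input:} The vector $h$, the constant $q$, a sequence of flips\\
{\bf Output:} Integer 0 or 1
\begin{algorithmic}[1]
\State Set $M=1/2$
\While{$0<M<1$}
\State Read $r+1$ new flips and compute $Y$
\State If $M\le q$, replace $M$ by $MY/q$; otherwise replace it by $1-(1-M)(1-Y)/(1-q)$
\EndWhile
\State \Return $M$
\end{algorithmic}
\end{algorithm}

For a constant bias and $h=(-1,1)$, this is von Neumann's method. It also covers an unknown linear combination of finitely many sinusoids and decaying exponentials whose frequencies and rates are known.

\begin{thm}\label{thm-fast}
Let $K$ be a drift model with $\dim V<\infty$.

(i) $\A_1$ is an exact $2$-die.

(ii) For every $n\ge2$ there is an exact $n$-die such that, uniformly in $p\in K$, $\tau$ has an exponential tail and $\E_p\tau\le2\lceil\log n\rceil(r+1)/\beta$.
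\end{thm}
\begin{proof}
Under every $p\in K$, the successive values of $M$ form a martingale in $[0,1]$. Each round ends the loop with conditional probability at least $\beta$. Bounded convergence gives (i). For (ii), draw $\lceil\log n\rceil$ bits with $\A_1$, and repeat until they represent a number below $n$. The number of trials is geometric with mean at most 2. The number of rounds for each bit is conditionally dominated by a geometric variable of mean $1/\beta$. Both claims follow.
\end{proof}

\section{Heuristic Explanation of The Criterion}\label{sec-3}

By Kakutani's theorem \cite{Kak}, for $p,p'\in K$ the laws $\Prob_p$ and $\Prob_{p'}$ are equivalent when $p-p'\in\ell^2$, and singular otherwise. So the transients are the part of the drift that no amount of observation can determine.

Suppose first that there are no transients. An approximately fair bit is easy to obtain, for example as the parity of a long block. Its error is a known continuous function of $p$. With some probability we withhold the bit, and use later flips to return a bit with a compensating error. This can be done approximately, because convexity lets us estimate $p$ uniformly from arbitrarily late flips. The new error is compensated in the same way, and so on. Some round returns a value almost surely, and all the errors cancel.

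With transients, the error depends on quantities that later flips do not reveal. We then replace the error by an unbiased estimate computed from the flips already read. This estimate must be small on every outcome, since it will be used to adjust probabilities. We show that this can be arranged when $\dim V_2<\infty$.

If $\dim V_2=\infty$, transients can move any finite number of biases in any direction. The output probabilities are entire functions along these directions. Exactness would then extend to a source whose first flips are deterministic and force a particular output, which is absurd.

\section{Generating A Target Distribution Exactly}\label{sec-4}

In this section and the next, assume $\dim V_2<\infty$. Choose $h$ annihilating $V_2$, and let $r,Y,q,\beta$ be as in \eqref{def-Y}.

Call a function on $K$ \emph{steady} if it is continuous and has the same value at $p$ and $p'$ whenever $p-p'\in\ell^2$. The function $q$ is steady. If $F$ is steady, so is $F\circ T$. A \emph{target} is a steady map $F=(F_y)_{0\le y<n}$ from $K$ to the probability vectors with all entries positive. By compactness, the entries of a target are bounded away from zero.

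Fix a linear projection $\pi:\R^{\N}\to V_2$ that depends on finitely many coordinates, and put $p^\circ=p-\pi(p)$. For $p,p'\in K$, we have $p^\circ=p'^\circ$ exactly when $p-p'\in\ell^2$. Since $T^iv\to0$ for all $v\in V_2$, the spectral radius of $T$ on $V_2$ is less than 1. Hence, for some $\lambda\in(0,1)$,
\begin{equation}\label{decay}
|v_i|\le C\lambda^i\|v\|_2\qquad(v\in V_2,\ i\ge0).
\end{equation}
The sets $\pi(K)$ and $\pi(D)$ are bounded in $V_2$.

We first sample a target approximately from late flips.

\begin{lemma}\label{lem-filter}
Let $b$ be finitely supported and annihilate $V_2$. For every $s\in\N$ and $\varepsilon>0$, there is $a$ with finite support in $[s,\infty)$ such that $\|a\|_2\le\varepsilon$ and $|\ip{b-a}{d}|\le\varepsilon$ for all $d\in D$.
\end{lemma}
\begin{proof}
The compact sets
\[
D_N=\Big\{d\in D:\ \ip{b}{d}-\varepsilon\Big(\sum_{s\le i<N}d_i^2\Big)^{1/2}\ge\varepsilon\Big\}
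\]
decrease with $N$. A point $d$ of their intersection would lie in $V_2$, and so would have $\ip{b}{d}=0$, which is impossible. Thus some $D_N$ is empty. Let $a$ range over the ball of radius $\varepsilon$ in $\R^{[s,N)}$. Only finitely many coordinates are involved, so the minimax theorem gives
\[
\min_a\max_{d\in D}\ip{b-a}{d}=\max_{d\in D}\min_a\ip{b-a}{d}<\varepsilon .
\]
The symmetry of $D$ gives the bound on the absolute value.
\end{proof}

\begin{lemma}\label{lem-approx}
For every target $F$, every $s\in\N$ and every $\varepsilon>0$, there is a function $\Phi$ of finitely many of the flips $X_s,X_{s+1},\dots$, with values in $\{0,\dots,n-1\}$, such that $|\Prob_p(\Phi=y)-F_y(p)|\le\varepsilon$ for all $p\in K$ and all $y$.
\end{lemma}
\begin{proof}
There are $J$ and $\eta>0$ such that, for $p,p'\in K$,
\[
\max_{j<J}|p_j^\circ-p_j'^\circ|\le2\eta\quad\Longrightarrow\quad\max_y|F_y(p)-F_y(p')|\le\varepsilon/3 .
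\]
Otherwise compactness would give a pair with $p^\circ=p'^\circ$ and $F(p)\ne F(p')$.

For each $j<J$, write $p_j^\circ=\ip{b}{p}$, where $b$ is finitely supported and annihilates $V_2$. Take $a$ from Lemma \ref{lem-filter} with tolerance $\varepsilon_1$, and fix $p^*\in K$. The estimator $E_j=\ip{a}{X}+\ip{b-a}{p^*}$ of $p_j^\circ$ has bias and standard deviation at most $\varepsilon_1$. For small $\varepsilon_1$, Chebyshev's inequality gives $\max_{j<J}|E_j-p_j^\circ|\le\eta$ with probability at least $1-\varepsilon/3$, under every $p\in K$. Choose $\hat p\in K$ minimizing $\max_{j<J}|E_j-\hat p_j^\circ|$. On that event, $|F_y(\hat p)-F_y(p)|\le\varepsilon/3$ for all $y$.

The parity of $m$ flips equals 1 with probability within $(1-2\delta)^m$ of $1/2$. Parities of disjoint later blocks therefore give a variable whose law is arbitrarily close to uniform on an arbitrarily fine dyadic grid in $[0,1]$. Applying the quantile function of $F(\hat p)$ to it gives $\Phi$, with each conditional probability within $\varepsilon/3$ of $F_y(\hat p)$. The three errors add up to $\varepsilon$.
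\end{proof}

We next deal with the transients. Let $\ell_i$ be the linear form $v\mapsto v_i$ on $V_2$. The spaces $\operatorname{span}\{\ell_i:i\ge j\}$ decrease, so they equal a fixed space $W$ for all $j\ge j_0$. Let $\nu=\dim W$. When $\nu\ge1$, a \emph{base} is a set $B\subset[j_0,\infty)$ of $\nu$ indices such that $(\ell_i)_{i\in B}$ is a basis of $W$. There are infinitely many disjoint bases. Let $\Delta(B)$ be the absolute determinant of $(\ell_i)_{i\in B}$ in a fixed basis of $W$. By \eqref{decay},
\begin{equation}\label{det}
\Delta(B)\le C\lambda^{\max B}.
\end{equation}

\begin{lemma}\label{lem-exchange}
Let $B$ be a base, and let $S\subset[j_0,\infty)$ be finite, nonempty and disjoint from $B$. Then $\prod_{i\in S}\ell_i$ is a sum of at most $\nu^{|S|}$ terms of the form
\[
\pm\frac{\Delta(B')}{\Delta(B)}\prod_{i\in(S\cup B)\setminus B'}\ell_i ,
\]
where $B'\subset S\cup B$ is a base containing $\max S$.
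\end{lemma}
\begin{proof}
We use induction on $|S|$. Let $j=\max S$, and expand the product over $S\setminus\{j\}$. If this set is empty, use the single term with $B'=B$. In the term belonging to $B'$, expand the remaining factor by Cramer's rule:
\[
\ell_j=\sum_{i\in B'}\pm\frac{\Delta(B''_i)}{\Delta(B')}\,\ell_i,\qquad B''_i=(B'\setminus\{i\})\cup\{j\}.
\]
Terms in which $B_i''$ is not a base vanish. In each other term $\Delta(B')$ cancels, and the factors are indexed by $(S\cup B)\setminus B_i''$.
\end{proof}

\begin{lemma}\label{lem-transient}
There are constants $C_*$, $s_0$ and $\kappa\in(0,1)$ with the following property. Let $N>s\ge s_0$, and let $\varphi\ge0$ be a function of $X_s,\dots,X_{N-1}$. Then there is a function $\psi(x,p)$ on $\{0,1\}^N\times K$, steady in $p$, such that for all $x$ and $p$,
\[
\E_p\psi(X,p)=\E_p\varphi,\qquad|\psi(x,p)-\E_p\varphi|\le C_*\kappa^s\,\E_p\varphi .
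\]
For fixed $s$ and $N$, $\psi$ depends linearly on $\varphi$, and $\psi=1$ when $\varphi=1$.
\end{lemma}
\begin{proof}
If $\nu=0$ and $s\ge j_0$, then $\E_p\varphi$ is itself steady, and we take it as $\psi$. Assume $\nu\ge1$. Put $v=\pi(p)$ and $\xi_i=X_i-p_i^\circ$. The $\xi_i$ are independent, $\E_p\xi_i=\ell_i(v)$, and $|\xi_i|\le C_0$ for a constant $C_0$. Put $A=2C_0\nu/\delta$, and choose $L$ so large that
\[
\kappa=\lambda(1+A)^{1/L}<1 .
\]
Fix disjoint bases $B_1,\dots,B_L$. Take $s_0$ larger than all their elements, and so large that $p_i^\circ\in[\delta/2,1-\delta/2]$ for all $i\ge s_0$ and $p\in K$. This is possible by \eqref{decay}.

The function $f(p)=\E_p\varphi$ is a multilinear polynomial in $p_s,\dots,p_{N-1}$. Hence
\begin{equation}\label{taylor}
f(p)=\sum_{S\subset[s,N)}\partial_Sf(p^\circ)\prod_{i\in S}\ell_i(v),\qquad|\partial_Sf(p^\circ)|\le(2/\delta)^{|S|}f(p^\circ).
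\end{equation}
The inequality holds because $\varphi\ge0$, and each differentiation replaces a factor $p_i^\circ$ or $1-p_i^\circ$ by $\pm1$.

For nonempty $S$, let $R(S)$ consist of its $\min(|S|,L)$ largest elements. Partition $S$ into $|R(S)|$ parts whose maxima are the elements of $R(S)$. Apply Lemma \ref{lem-exchange} to each part with its own base among $B_1,\dots,B_L$, and multiply the results. This expresses $\prod_{i\in S}\ell_i$ as a linear combination of products of $|S|$ forms with \emph{distinct} indices. Replace every $\ell_i$ in it by $\xi_i$, and call the result $Z_S$. By independence and \eqref{det}, there is a constant $C_1$ such that
\[
\E_pZ_S=\prod_{i\in S}\ell_i(v),\qquad|Z_S|\le(C_0\nu)^{|S|}\prod_{i\in R(S)}C_1\lambda^i .
\]
Define
\[
\psi=f(p^\circ)+\sum_{S\ne\emptyset}\partial_Sf(p^\circ)Z_S .
\]
This is a polynomial in $x$ and $p^\circ$, so it is steady. It is linear in $\varphi$, it equals 1 for $\varphi=1$, and its mean is $f(p)$ by \eqref{taylor}. Moreover $|\psi-f(p^\circ)|\le\Sigma f(p^\circ)$, where
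\[
\Sigma=\sum_{S\ne\emptyset}A^{|S|}\prod_{i\in R(S)}C_1\lambda^i .
\]
Group the terms according to $R=R(S)$. Since $S\setminus R\subset[s,\min R)$, the sum of $A^{|S\setminus R|}$ within a group is at most $(1+A)^{\min R}\le\prod_{i\in R}(1+A)^{i/L}$ when $|R|=L$. When $|R|<L$, the only term is $S=R$. Therefore
\[
\Sigma\le\prod_{i\ge s}(1+AC_1\kappa^i)-1=O(\kappa^s).
\]
Enlarge $s_0$ so that $\Sigma\le1/2$. Taking expectations gives $|f(p)-f(p^\circ)|\le\Sigma f(p^\circ)$. Hence $f(p^\circ)\le2f(p)$ and $|\psi-f(p)|\le4\Sigma f(p)$.
\end{proof}

The next lemma describes one round of the algorithm. Write $e_y$ for the probability vector concentrated at $y$.

\begin{lemma}\label{lem-round}
Let $F$ be a target, $t\ge0$ and $k\ge1$. Put $u=t+k(r+1)$ and $\theta=\beta^k/4$. Let $w$ be the product of the statistics $Y$ of the $k$ consecutive blocks of $r+1$ flips in $[t,u)$. Suppose that $s\ge s_0$, that $C_*\kappa^s\le\theta$, and that a function $\Phi$ of $X_{u+s},\dots,X_{N-1}$ with values in $\{0,\dots,n-1\}$ satisfies
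\begin{equation}\label{close}
|\Prob_p(\Phi=y)-F_y(p)|\le\theta F_y(p)\qquad\text{for all }p\in K\text{ and all }y.
\end{equation}
Then there are probability vectors $G(x,p)$, where $x=(x_t,\dots,x_{N-1})$, such that:

(i) $\E_pG(X,p)=F(p)$ for all $p\in K$;

(ii) if $w(x)=0$, then $G(x,p)=e_{\Phi(x)}$ for all $p\in K$;

(iii) if $w(x)>0$, then $G(x,\cdot)$ is a target.

\noindent Also $\Prob_p(w>0)\le(1-\beta)^k$ for all $p\in K$.
\end{lemma}
\begin{proof}
The function $\omega(p)=\E_pw$ is a product of functions $q(T^jp)$. It is steady and at least $\beta^k$. Apply Lemma \ref{lem-transient} to the flips from time $u$ on, whose bias sequence is $T^up\in K$, with $\varphi=1_{\{\Phi=y\}}$. This gives a vector $\psi=(\psi_y)$ that depends on the flips in $[u,N)$, is steady in $p$, and has sum 1. It satisfies $\E_p\psi=\E_pe_\Phi$ and
\[
|\psi_y-F_y|\le\theta(1+\theta)F_y+\theta F_y\le3\theta F_y .
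\]
Define
\begin{equation}\label{def-G}
G=(1-w)\,e_\Phi+w\Big[F+\frac{1-\omega}{\omega}\,(F-\psi)\Big].
\end{equation}
The bracket is steady and has sum 1, and its entry $y$ is at least $F_y/4$. This proves (ii) and (iii). Since $w$ is independent of $(\Phi,\psi)$,
\[
\E_pG=(1-\omega)\E_pe_\Phi+\omega F+(1-\omega)(F-\E_pe_\Phi)=F .
\]
Finally, the $k$ factors of $w$ are independent, and each vanishes with probability at least $\beta$.
\end{proof}

\begin{algorithm}[ht]
\caption{$\A_2(F,t)$: Generating The Target $F$ from The Flips at Times $t,t+1,\dots$}
{\bf Input:} A target $F$, a starting time $t$, a sequence of flips\\
{\bf Output:} Integer in $\{0,\dots,n-1\}$
\begin{algorithmic}[1]
\State With $k=1$, choose $s$, $\Phi$ and $N$ as in Lemma \ref{lem-round}, using Lemma \ref{lem-approx} to obtain \eqref{close}
\State Read $x=(X_t,\dots,X_{N-1})$
\State If $w(x)=0$, \Return $\Phi(x)$
\State Otherwise replace $F$ by $G(x,\cdot)$ and $t$ by $N$, and go to step 1
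\end{algorithmic}
\end{algorithm}

The choices in step 1 are fixed in advance for each history. The algorithm handles $F$ as a function on $K$ and never evaluates it at the unknown $p$.

\begin{thm}\label{thm-target}
Let $K$ be a drift model with $\dim V_2<\infty$. For every target $F$, every $t\ge0$ and every $p\in K$, the rule $\A_2(F,t)$ halts $\Prob_p$-almost surely and returns $y$ with probability $F_y(p)$. In particular, $F=(1/n,\dots,1/n)$ gives an exact $n$-die.
\end{thm}
\begin{proof}
Fix $p$. Let $M_j$ be the value at $p$ of the current target after $j$ rounds, with $M_j=e_y$ once $y$ has been returned. By Lemma \ref{lem-round}, $(M_j)$ is a bounded martingale with $M_0=F(p)$, and each round halts with conditional probability at least $\beta$. So $M_j$ is eventually the point mass at the output, and bounded convergence completes the proof.
\end{proof}

\section{Generating Uniform Distribution at The Entropy Rate}\label{sec-5}

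The entropy of the first $t$ flips is
\[
H_p(t)=-\sum_{i<t}\big(p_i\log p_i+(1-p_i)\log(1-p_i)\big).
\]
It lies between $ct$ and $t$ for a constant $c>0$. For a word $x$, let $\Prob_p(x)$ be the probability that the flips begin with $x$, and put $Q(x)=\max_{p\in K}\Prob_p(x)$. For a given $p\in K$, put
\begin{equation}\label{zeta}
\zeta_i=\frac{X_i-p_i}{p_i(1-p_i)} .
\end{equation}
Under $\Prob_p$ these variables are independent and centred, and $|\zeta_i|\le1/\delta$. For flip $i$, the likelihood ratio of $p+d$ to $p$ is $1+d_i\zeta_i$.

\begin{lemma}\label{lem-regret}
For every $\varepsilon>0$ there is $c>0$ such that, for all large $m$ and all $p\in K$,
\[
\Prob_p\big(-\log Q(X_0,\dots,X_{m-1})<H_p(m)-\varepsilon m\big)\le e^{-cm}.
\]
\end{lemma}
\begin{proof}
Write $X=(X_0,\dots,X_{m-1})$. Since $\ln(1+z)\le z$,
\[
\ln\frac{Q(X)}{\Prob_p(X)}\le\Gamma:=\max_{d\in D}\sum_{i<m}d_i\zeta_i .
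\]
Given $\eta>0$, use \eqref{decay} to choose $j$ with $|\pi(d)_j|\le\eta$ on $D$. Apply Lemma \ref{lem-filter} to the form $d\mapsto d_j-\pi(d)_j$. We obtain $a$, supported in some $[0,N)$, with $\|a\|_2\le\eta$ and $|d_j-\ip{a}{d}|\le2\eta$ on $D$. Since $TD\subset D$, it follows that $|d_i-\ip{a}{T^{i-j}d}|\le2\eta$ for all $i\ge j$. Substituting this and using $|d_l|\le1$, we get
\[
\Gamma\le\frac{j+2\eta m}{\delta}+\sum_{0\le l<m+N}\Big|\sum_{j\le i<m}a_{l-i+j}\,\zeta_i\Big| ,
\]
where $a$ is zero at negative indices. Each inner sum is centred and has standard deviation at most $\eta/\delta$. As $\eta$ is arbitrary, $\sup_p\E_p\Gamma=o(m)$.

Changing one flip changes $\Gamma$ by at most $2/\delta$, and changes $-\log\Prob_p(X)$ by at most $\log(1/\delta)$. The latter variable has mean $H_p(m)$. The bounded differences inequality \cite{McD}, applied to both variables, gives the result.
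\end{proof}

For large $n$, set
\[
k=\lceil(\log n)^{1/3}\rceil,\quad\theta=\beta^k/4,\quad u=k(r+1),\quad s=k^2,\quad\rho=\frac{\theta^2}{n(\log n)^3}.
\]
Then $s\ge s_0$, $C_*\kappa^s\le\theta$, $u+s=o(\log n)$ and $\log(1/\rho)=(1+o(1))\log n$. Let $\mathcal W$ be the set of words $x$ with $Q(x)\le\rho$ that have no proper prefix with this property. Since $Q(x)\le(1-\delta)^{|x|}$, every infinite sequence has exactly one prefix in $\mathcal W$. The greatest length $m_*$ of a word in $\mathcal W$ is $O(\log n)$.

\begin{lemma}\label{lem-colour}
For all large $n$ there is $\chi:\mathcal W\to\{0,\dots,n-1\}$ such that
\[
\Big|\sum_{x:\chi(x)=y}\Prob_p(x)-\frac1n\Big|\le\frac\theta n\qquad\text{for all }p\in K\text{ and all }y .
\]
\end{lemma}
\begin{proof}
Choose the values of $\chi$ independently and uniformly. For fixed $p$ and $y$, the sum has mean $1/n$ and consists of independent contributions in $[0,\rho]$. By Chernoff's bound, it differs from $1/n$ by more than $\theta/(3n)$ with probability at most $2\exp(-(\log n)^3/27)$.

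Divide $[0,1]^{m_*}$ into cubes of side $1/n$. For each cube, select one $p\in K$ whose first $m_*$ coordinates lie in it, if there is one. There are only $\exp(O(\log^2n))$ pairs of a selected point and a value $y$, so some $\chi$ has error at most $\theta/(3n)$ for all of them. For $p,p'\in K$ in the same cube and $x\in\mathcal W$, we have $\Prob_p(x)/\Prob_{p'}(x)=1+O(m_*/n)=1+o(\theta)$. This gives the claim on all of $K$.
\end{proof}

Let $\Phi$ be the value of $\chi$ on the word of $\mathcal W$ that starts at time $u+s$. Since $T^{u+s}K\subset K$, Lemma \ref{lem-round} applies with $t=0$, $N=u+s+m_*$ and the uniform target.

\begin{algorithm}[ht]
\caption{$\A_3(n)$: Generating Uniform Distribution on $\{0,\dots,n-1\}$}
{\bf Input:} An integer $n$, a sequence of flips\\
{\bf Output:} Integer in $\{0,\dots,n-1\}$
\begin{algorithmic}[1]
\State Read $u+s$ flips, and compute $w$ from the first $u$ of them
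\State Read further flips until these form a word of $\mathcal W$, and compute $\Phi$
\State If $w=0$, \Return $\Phi$
\State Otherwise complete $x=(X_0,\dots,X_{N-1})$ and \Return $\A_2(G(x,\cdot),N)$, with $G$ as in \eqref{def-G}
\end{algorithmic}
\end{algorithm}

For the finitely many $n$ that are too small for this construction, let $\A_3(n)$ be the die of Theorem \ref{thm-target}.

\begin{thm}\label{thm-rate}
Let $K$ be a drift model with $\dim V_2<\infty$.

(i) $\A_3(n)$ is an exact $n$-die. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,
\[
\sup_{p\in K}\Prob_p\big(H_p(\tau)>(1+\varepsilon)\log n\big)\le\exp\big(-c(\log n)^{1/3}\big).
\]

(ii) Run $\A_3(2),\A_3(4),\A_3(8),\dots$ in succession, and write the output of $\A_3(2^j)$ as $j$ bits. Under every $p\in K$, the bits are independent and exactly fair. The number $b(t)$ of bits produced from the first $t$ flips satisfies $b(t)/H_p(t)\to1$ almost surely.

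(iii) Any procedure that produces an infinite sequence of independent fair bits from the flips has $\limsup b(t)/H_p(t)\le1$ almost surely, even if it is designed for a single known $p\in K$.
\end{thm}
\begin{proof}
(i) Exactness follows from Lemma \ref{lem-round} and Theorem \ref{thm-target}. Put $p'=T^{u+s}p$, and let $m$ be the largest integer with $H_{p'}(m)\le(1+\varepsilon/2)\log n$. Then $m$ is of order $\log n$, uniformly in $p$, and $H_{p'}(m)\ge(1+\varepsilon/2)\log n-1$.

If step 2 reads more than $m$ flips, the first $m$ of them form a word $x$ with
\[
-\log Q(x)<\log(1/\rho)=(1+o(1))\log n .
\]
By Lemma \ref{lem-regret}, this has probability at most $e^{-c'm}$ for some $c'>0$. If it does not happen and $w=0$, then $H_p(\tau)\le u+s+H_{p'}(m)\le(1+\varepsilon)\log n$ for large $n$. Since $\Prob_p(w>0)\le(1-\beta)^k$, the bound follows.

(iii) If a word $x$ determines the first $b$ output bits, then $\Prob_p(x)\le2^{-b}$. By the strong law for bounded independent variables, almost surely
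\[
b(t)\le-\log\Prob_p(X_0,\dots,X_{t-1})=H_p(t)+o(t).
\]

(ii) Independence was noted in Section \ref{sec-2}. Let run $j$ end after $t_j$ flips in total. The bounds in (i) hold conditionally on the earlier runs, and they are summable along $n=2^j$. By the Borel--Cantelli lemma, almost surely $H_p(t_j)-H_p(t_{j-1})\le(1+\varepsilon)j$ for all large $j$. For $t_j\le t<t_{j+1}$ we therefore have
\[
b(t)=\frac{j(j+1)}2,\qquad H_p(t)\le(1+\varepsilon)\frac{(j+1)(j+2)}2+O(1).
\]
As $\varepsilon$ is arbitrary, $\liminf b(t)/H_p(t)\ge1$. Together with (iii), this proves (ii).
\end{proof}

\begin{rem}
Theorems \ref{thm-target} and \ref{thm-rate} concern the existence of rules and the number of flips. We make no claim about the cost of computing $\A_2$ or $\A_3$. The rare step 4 of $\A_3$ may be very long, and we do not determine which models in case (II) allow $\E_p\tau<\infty$.
\end{rem}

\section{Limits of Exact Generation}\label{sec-6}

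In this section $K$ is an arbitrary drift model. We first strengthen Lemma \ref{lem-rec}.

\begin{lemma}\label{lem-exp}
If a nonzero exponentially decaying real sequence $h$ annihilates $V$, then $\dim V<\infty$.
\end{lemma}
\begin{proof}
The function $h(z)=\sum h_iz^i$ is analytic on a disc of radius greater than 1. Let $g(z)=\sum g_iz^i$ be the monic real polynomial with the same zeros as $h$ in the closed unit disc, counted with multiplicity. Then $g/h=\sum a_jz^j$ with $\sum|a_j|<\infty$. Every $v\in V$ is bounded, so $\ip{g}{v}=\sum_ja_j\ip{h}{T^jv}=0$. Now apply Lemma \ref{lem-rec}.
\end{proof}

\begin{thm}\label{thm-no}
Let $K$ be a drift model and $n\ge2$.

(i) If $\dim V_2=\infty$, there is no exact $n$-die. More strongly, a rule that returns 0 and 1 with equal probability under every $p\in K$ never returns either value.

(ii) If $\dim V=\infty$, then for every exact $n$-die, every $p\in K$ and every $c>0$, we have $\E_pe^{c\tau}=\infty$.
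\end{thm}
\begin{proof}
Let $f$ be $1$ if the rule returns 1, $-1$ if it returns 0, and $0$ otherwise. In both parts, $\E_pf=0$ for every $p\in K$.

(i) Suppose that the rule can return 0 or 1. Then there is a word $x^*$, of some length $t\ge1$, such that $f$ has a constant value $\sigma\in\{-1,1\}$ on all sequences beginning with $x^*$.

By Lemma \ref{lem-rec}, restriction to the first $t$ coordinates maps $V_2$ onto $\R^t$. Choose $d^1,\dots,d^t\in D\cap\ell^2$ whose restrictions form a basis. Write $d^j=a^j-b^j$ with $a^j,b^j\in K$, and put
\[
p=\frac1t\sum_jb^j,\qquad d(z)=\sum_jz_jd^j\quad(z\in\mathbb C^t).
\]
By convexity, $p+d(z)\in K$ for $z\in[0,1/t]^t$. With $\zeta_i$ as in \eqref{zeta}, the products
\[
\Lambda_N(z)=\prod_{t\le i<N}\big(1+d_i(z)\zeta_i\big)
\]
form a martingale of mean 1 under $\Prob_p$, and $\E_p|\Lambda_N(z)|^2\le\exp(\|d(z)\|_2^2/\delta^2)$. They therefore converge in $L^2$. For $x\in\{0,1\}^t$, define
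\[
f_x(z)=\lim_{N\to\infty}\E_p\big[f(x,X_t,X_{t+1},\dots)\,\Lambda_N(z)\big].
\]
This is a locally bounded pointwise limit of polynomials, so it is entire. Also $f_{x^*}\equiv\sigma$.

For $z\in[0,1/t]^t$, the limit of $\Lambda_N(z)$ is the density of the law of $(X_i)_{i\ge t}$ under $p+d(z)$ with respect to its law under $p$. So on this cube the equation $\E_{p+d(z)}f=0$ reads
\[
\sum_{x\in\{0,1\}^t}f_x(z)\prod_{i<t}\big(p_i+d_i(z)\big)^{x_i}\big(1-p_i-d_i(z)\big)^{1-x_i}=0 .
\]
The left side is entire, so it vanishes for all $z$. Choose $z$ with $p_i+d_i(z)=x_i^*$ for all $i<t$. Only the term $x=x^*$ survives, which gives $\sigma=0$, a contradiction.

(ii) Suppose that $\E_pe^{c\tau}<\infty$. For finite $S\subset\N$, put $\zeta_S=\prod_{i\in S}\zeta_i$ and $\gamma_S=\E_p[f\zeta_S]$. Then $\gamma_\emptyset=0$. For nonempty $S$, the variable $f1_{\{\tau\le\max S\}}$ depends only on flips before time $\max S$. Hence
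\begin{equation}\label{gamma}
\gamma_S=\E_p\big[f\zeta_S1_{\{\tau>\max S\}}\big],\qquad|\gamma_S|\le C\delta^{-|S|}e^{-c\max S}.
\end{equation}
If $p+d\in K$ and $\|d\|_\infty\le c\delta$, then summing over the halting words gives
\[
0=\E_{p+d}f=\E_p\Big[f\prod_{i<\tau}(1+d_i\zeta_i)\Big]=\sum_S\gamma_S\prod_{i\in S}d_i .
\]
The expansion converges absolutely because $(1+\|d\|_\infty/\delta)^\tau\le e^{c\tau}$.

Take $d=z_1d^1+\dots+z_kd^k$, with $d^j\in K-p$ and small $z_j\ge0$. We obtain a convergent power series in $z$ that vanishes on a cube. Its coefficient of $z_1\cdots z_k$ is therefore zero:
\[
\sum_{i_1,\dots,i_k\text{ distinct}}\gamma_{\{i_1,\dots,i_k\}}\,d^1_{i_1}\cdots d^k_{i_k}=0 .
\]
Fix $d^2,\dots,d^k$. By \eqref{gamma}, the coefficient of $d^1_i$ decays exponentially in $i$. This sequence of coefficients annihilates $K-p$, which spans $V$. By Lemma \ref{lem-exp} it is zero. Repeating the argument for $d^2,\dots,d^k$ in turn gives $\gamma_S=0$ whenever $|S|=k$.

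The $\zeta_S$ form an orthogonal basis of $L^2(\Prob_p)$, so $f=0$ almost surely. But $\Prob_p(f\ne0)=2/n$, a contradiction.
\end{proof}

For example, fix $0<\delta<1/2$ and $\varepsilon>0$. The sequences in $[\delta,1-\delta]^{\N}$ that are nonincreasing, with steps at most $\varepsilon$, form a drift model. It contains $(1/2+c\lambda^i)_{i\ge0}$ for a fixed small $c>0$ and every $\lambda\in(0,1)$. So it is in case (III), however small $\varepsilon$ is.

\begin{rem}
Convexity cannot be dropped from Theorem \ref{thm-no}. Consider the sequences $p_i=a+c\lambda^i$ in $[\delta,1-\delta]^{\N}$, with $a$, $c$ and $\lambda\in[0,1/2]$ all unknown. Their square-summable differences span an infinite-dimensional space. However,
\[
Z=(X_0-X_1)(X_6-X_7)-(X_2-X_3)(X_4-X_5)
\]
has mean $c^2(1-\lambda)^2(\lambda^{0+6}-\lambda^{2+4})=0$, because the two rank sums agree. So $\A_1$, run on blocks of eight flips with $Y=(Z+2)/4$ and $q=1/2$, returns an exactly fair bit.
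\end{rem}

\appendix
\section{Drift with A Prescribed Spectrum}\label{app}

The \emph{spectrum} of a bounded sequence $(p_j)_{j\in\mathbb Z}$ is the support of the distribution $\sum_jp_je^{\mathrm{i}j\vartheta}$ on the unit circle. Let $E$ be a closed subset of the circle that contains 1 and is invariant under conjugation. Fix $0<\delta<1/2$. Let $K_E$ consist of the restrictions to $\N$ of all sequences in $[\delta,1-\delta]^{\mathbb Z}$ with spectrum in $E$. The spectral condition is a family of linear equations with summable coefficients, so $K_E$ is a drift model.

We use three published results. The set $E$ is a \emph{Carleson set} if it has Lebesgue measure zero and its complementary arcs $I$ satisfy $\sum_I|I|\log(1/|I|)<\infty$. The middle-thirds Cantor set, wrapped once around the circle, is an example.
\begin{enumerate}
\item[(a)] A bounded sequence on $\mathbb Z$ with countable spectrum is almost periodic \cite{Loomis}.
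\item[(b)] For every Carleson set there is an outer function on the unit disc, smooth up to the boundary, that vanishes on the set with all its derivatives \cite{TW}.
\item[(c)] There is a nonzero distribution, supported on a compact set of measure zero, whose Fourier coefficients are bounded and are square-summable on one half-line \cite{KoOl}.
\end{enumerate}

\begin{cor}
The model $K_E$ is in case (I) if $E$ is finite. It is in case (II) if $E$ is infinite and is either countable or a Carleson set. It is in case (III) if $E$ has positive measure, and also for some $E$ of measure zero.
\end{cor}
\begin{proof}
Here $V$ consists of the restrictions to $\N$ of all bounded real sequences $d$ with spectrum in $E$. It contains the real and imaginary parts of $(z^j)_{j\ge0}$ for $z\in E$, and these span it when $E$ is finite. So $\dim V<\infty$ exactly when $E$ is finite.

Let such a sequence $d$ be square-summable on $\N$. If $E$ is countable, $d$ is almost periodic by (a) and tends to zero, so $d=0$. If $E$ is a Carleson set, let $h(z)=\sum h_jz^j$ be the function in (b). A distribution annihilates every smooth function that vanishes to infinite order on its support. Hence $\sum_jh_jd_{j+t}=0$ for all $t\ge0$. By Beurling's theorem, the polynomial multiples of an outer function are dense in the Hardy space $H^2$, so $d=0$ on $\N$. In both situations $V_2=\{0\}$.

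Conversely, suppose that some $d\not\equiv0$ of this kind is square-summable on $\N$. All its translates then restrict to elements of $V_2$. If $V_2$ were finite-dimensional, \eqref{decay} and the equivalence of norms would give $|v_m|\le C\lambda^m\|v\|_\infty$ on $V_2$. Taking $v_i=d_{j-m+i}$ and letting $m\to\infty$ would give $d_j=0$ for every $j$. Hence $\dim V_2=\infty$.

If $E$ has positive measure, the Fourier coefficients of its indicator function provide such a $d$. For a set of measure zero, take the coefficients in (c), reversed if necessary, and let $d$ be their real or imaginary part, whichever is nonzero. Let $E$ be the union of the support, its conjugate and $\{1\}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} A. A. Abbott and C. S. Calude (2012). Von Neumann normalisation of a quantum random number generator. \emph{Computability} 1, 59--83.
\bibitem{Blum} M. Blum (1986). Independent unbiased coin flips from a correlated biased source: a finite state Markov chain. \emph{Combinatorica} 6, 97--108.
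\bibitem{Dij} E. W. Dijkstra (1990). Making a fair roulette from a possibly biased coin. \emph{Inform. Process. Lett.} 36, 193.
\bibitem{Donoho} D. L. Donoho (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\bibitem{Elias} P. Elias (1972). The efficient construction of an unbiased random sequence. \emph{Ann. Math. Statist.} 43, 865--870.
\bibitem{Gravel} C. Gravel (2026). Algorithms, complexity, and entropy of the Bernard--Letac fair-sampling construction. arXiv:2608.20234.
\bibitem{HS} W. Hoeffding and G. Simons (1970). Unbiased coin tossing with a biased coin. \emph{Ann. Math. Statist.} 41, 341--352.
\bibitem{Kak} S. Kakutani (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} 49, 214--224.
\bibitem{KO} M. S. Keane and G. L. O'Brien (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4, 213--219.
\bibitem{KW} G. S. Kopp and J. D. Wiltshire-Gordon (2010). Robust coin flipping. arXiv:1009.4188.
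\bibitem{KoOl} G. Kozma and A. Olevskii (2013). Singular distributions, dimension of support, and symmetry of Fourier transform. \emph{Ann. Inst. Fourier} 63, 1205--1226.
\bibitem{LKPR} K. {\L}atuszy\'nski, I. Kosmidis, O. Papaspiliopoulos and G. O. Roberts (2011). Simulating events of unknown probabilities via reverse time martingales. \emph{Random Structures Algorithms} 38, 441--452.
\bibitem{Lei} X. Lei (2023). An efficient method for generating a discrete uniform distribution using a biased random source. \emph{J. Appl. Probab.} 60. arXiv:2205.01664.
\bibitem{Loomis} L. H. Loomis (1960). The spectral characterization of a class of almost periodic functions. \emph{Ann. of Math.} 72, 362--368.
\bibitem{McD} C. McDiarmid (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 148--188.
\bibitem{NP} \c{S}. Nacu and Y. Peres (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.
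\bibitem{Peres} Y. Peres (1992). Iterating von Neumann's procedure for extracting random bits. \emph{Ann. Statist.} 20, 590--597.
\bibitem{SerW} G. Seroussi and M. J. Weinberger (2014). Optimal algorithms for universal random number generation from finite memory sources. arXiv:1412.2192.
\bibitem{SW} Q. F. Stout and B. Warren (1984). Tree algorithms for unbiased coin tossing with a biased coin. \emph{Ann. Probab.} 12, 212--222.
\bibitem{TW} B. A. Taylor and D. L. Williams (1970). Ideals in rings of analytic functions with smooth boundary values. \emph{Canad. J. Math.} 22, 1266--1283.
\bibitem{TV} L. Trevisan and S. Vadhan (2000). Extracting randomness from samplable distributions. In \emph{Proc. 41st IEEE Symposium on Foundations of Computer Science}, 32--42.
\bibitem{vN} J. von Neumann (1951). Various techniques used in connection with random digits. \emph{National Bureau of Standards Appl. Math. Ser.} 12, 36--38.
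\bibitem{ZB} H. Zhou and J. Bruck (2012). Efficiently extracting randomness from imperfect stochastic processes. arXiv:1209.0734.
\end{thebibliography}

\end{document}
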